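# An Elementary Derivation of the Prediction Rule for Normalized Inverse-Gaussian Priors

Claude

*Autonomous unpublished manuscript*

The central result of Lijoi, Mena, and Prünster (2005) is an explicit prediction rule for the normalized inverse-Gaussian (N–IG) process with finite and diffuse parameter measure. Their proof specializes a general formula for normalized random measures. In this article the same rule is obtained, under the same assumptions, directly from the definition of the process. The argument rests on a single differentiation: one derivative of the inverse-Gaussian Laplace transform performs exactly one step of an unnormalized urn. No Poisson process, Lévy measure, expansion over set partitions, or limit along shrinking sets is involved. For diffuse parameter measures, the argument also gives the law of the number of distinct observations and shows that the probability of a new value increases with that number. The existence and first two moments of the process follow for every finite nonnull parameter measure.

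KEY WORDS: Bayesian nonparametrics; Inverse-Gaussian distribution; Laplace transform; Predictive distribution; Urn scheme.

## 1. INTRODUCTION

The Dirichlet process of Ferguson (1973) owes much of its usefulness to the urn scheme of Blackwell and MacQueen (1973), which drives samplers for mixture models such as that of Escobar and West (1995). The urn can be read off from the finite-dimensional distributions of the process with very little work.

Lijoi, Mena, and Prünster (2005), henceforth LMP, replaced the gamma variables in Ferguson's definition by inverse-Gaussian ones. Their proposition 3 gives the predictive distributions of the resulting N–IG process when the parameter measure is diffuse. It is the result on which their analysis of clustering and their sampler depend. Its proof, however, leaves the finite-dimensional setting. The process is viewed as a normalized random measure with independent increments (Regazzini, Lijoi, and Prünster 2003), and a general prediction formula is quoted from Pitman (2003), James (2002), and Prünster (2002). Later accounts of this class include James, Lijoi, and Prünster (2009) and the review by Lijoi, Prünster, and Zhang (2026).

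This article shows that the general theory can be bypassed. With $y=\sqrt{1+2u}$, one has

$$-\frac{\mathrm d}{\mathrm du}\Big[e^{-s(y-1)}y^{-m}\Big]=\Big(\frac{s}{y}+\frac{m}{y^{2}}\Big)\,e^{-s(y-1)}y^{-m}. \tag{1}$$

Thus differentiation raises $m$ by one with weight $s$, or by two with weight $m$. The first move corresponds to drawing a new value, and the second to repeating an old one. Iterating (1) gives the joint law of a sample, and the prediction rule is a ratio of two such laws.

Section 2 fixes the definitions. Section 3 introduces the urn, states the prediction rule, and compares the argument with earlier ones. Section 4 collects some consequences, and Section 5 comments on the scope of the method. Proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the prediction rule.

## 2. THE NORMALIZED INVERSE-GAUSSIAN PROCESS

For $s,\gamma>0$, the inverse-Gaussian distribution $\mathrm{IG}(s,\gamma)$ has probability density

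$$g_{s,\gamma}(v)=\frac{s}{\sqrt{2\pi}}\,v^{-3/2}\exp\Big\{-\frac12\Big(\frac{s^2}{v}+\gamma^2v\Big)+\gamma s\Big\},\qquad v>0,$$

and $\mathrm{IG}(0,\gamma)$ is the point mass at $0$. If $y=\sqrt{1+2u}$, then $e^{-uv}g_{s,1}(v)=e^{-s(y-1)}g_{s,y}(v)$. Integrating in $v$ shows that $V\sim\mathrm{IG}(s,1)$ satisfies

$$\mathrm E[e^{-uV}]=e^{-s(y-1)},\qquad u\ge0, \tag{2}$$

which is also true for $s=0$. No other property of this distribution is needed.

Let $\mathbb X$ be a complete separable metric space with its Borel $\sigma$-field. Let $\alpha$ be a finite measure on it with $a=\alpha(\mathbb X)>0$, and put $P_0=\alpha/a$. Given a measurable partition $A_1,\dots,A_d$ of $\mathbb X$, take independent variables $V_i\sim\mathrm{IG}(\alpha(A_i),1)$ and set

$$T=V_1+\dots+V_d,\qquad W_i=V_i/T.$$

A random probability measure $\tilde P$ is an *N–IG process with parameter $\alpha$* if, for every such partition, $(\tilde P(A_1),\dots,\tilde P(A_d))$ is distributed as $(W_1,\dots,W_d)$. LMP write this law through its density, which plays no role here.

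Let $X_1,X_2,\dots$ be iid from $\tilde P$, given $\tilde P$, and write $\mathbf X^{(n)}=(X_1,\dots,X_n)$. Call $R=A_{i_1}\times\dots\times A_{i_n}$ a *box* of the partition; indices may repeat. By definition,

$$\Pr(\mathbf X^{(n)}\in R)=\mathrm E[W_{i_1}\cdots W_{i_n}]. \tag{3}$$

Any measurable rectangle is a finite disjoint union of boxes of the partition generated by its sides. Hence a finite measure on $\mathbb X^n$ is determined by its values on the boxes of all partitions.

## 3. THE PREDICTIVE DISTRIBUTIONS

### 3.1 An Unnormalized Urn

Suppose that $\alpha$ is diffuse. For $x\in\mathbb X^n$, let $x_1^*,\dots,x_k^*$ be the $k=k(x)$ distinct coordinates of $x$, with multiplicities $n_1,\dots,n_k$. Define

$$m_x=\sum_{j=1}^k(2n_j-1)\,\delta_{x_j^*},\qquad\text{so that}\qquad m_x(\mathbb X)=2n-k.$$

For the empty vector, set $m_\varnothing=0$. The first occurrence of a value contributes mass one to $m_x$, and each repetition contributes mass two. Since $\alpha$ does not charge the finite set of coordinates of $x$,

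$$\begin{aligned}
m_{(x,z)}&=m_x+\delta_z, & k(x,z)&=k(x)+1 &&\text{for $\alpha$-almost every } z,\\
m_{(x,z)}&=m_x+2\delta_z, & k(x,z)&=k(x) &&\text{for $m_x$-almost every } z.
\end{aligned}\tag{4}$$

The diagonal of $\mathbb X^2$ is closed, so $k(x)$ and $m_x(B)$ are measurable in $x$. We can therefore define finite measures $M_n$ on $\mathbb X^n$ by

$$M_1=\alpha,\qquad M_{n+1}(\mathrm dx,\mathrm dz)=M_n(\mathrm dx)\,(\alpha+m_x)(\mathrm dz). \tag{5}$$

This is an urn whose weights are never divided by their total. It differs from the law of the sample only by the positive and finite constants

$$c_{n,k}=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-a(y-1)}\,y^{k-2n}\,\mathrm du,\qquad y=\sqrt{1+2u}. \tag{6}$$

**Proposition 1.** If $\alpha$ is diffuse, then for every partition and every box $R=A_{i_1}\times\dots\times A_{i_n}$,

$$\mathrm E[W_{i_1}\cdots W_{i_n}]=\int_R c_{n,k(x)}\,M_n(\mathrm dx). \tag{7}$$

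Consequently, a sample $\mathbf X^{(n)}$ from an N–IG process with parameter $\alpha$ has law $c_{n,k(x)}M_n(\mathrm dx)$.

### 3.2 The Prediction Rule

Comparing the laws of $\mathbf X^{(n)}$ and $\mathbf X^{(n+1)}$ gives proposition 3 of LMP. Write $\Gamma(s;a)=\int_a^\infty t^{s-1}e^{-t}\,\mathrm dt$ for real $s$, and

$$S_{n,k}=\sum_{r=0}^{n-1}\binom{n-1}{r}(-a^2)^{-r}\,\Gamma(k+2+2r-2n;a).$$

**Proposition 2.** Let $\tilde P$ be an N–IG process with diffuse parameter $\alpha$, and let $n\ge1$. Denote by $X_1^*,\dots,X_k^*$ the distinct values in $\mathbf X^{(n)}$ and by $n_1,\dots,n_k$ their multiplicities. For every Borel set $B$, almost surely,

$$\Pr(X_{n+1}\in B\mid\mathbf X^{(n)})=w_0^{(n)}P_0(B)+w_1^{(n)}\sum_{j=1}^k\Big(n_j-\frac12\Big)\delta_{X_j^*}(B), \tag{8}$$

where

$$w_0^{(n)}=\frac{\sum_{r=0}^{n}\binom nr(-a^2)^{-r+1}\,\Gamma(k+1+2r-2n;a)}{2n\,S_{n,k}}$$

and

$$w_1^{(n)}=\frac{\sum_{r=0}^{n}\binom nr(-a^2)^{-r+1}\,\Gamma(k+2r-2n;a)}{n\,S_{n,k}}.$$

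### 3.3 Relationship to Earlier Derivations

The derivations of (8) known to us follow one of two routes. The first is probabilistic. One represents the inverse-Gaussian law through its Lévy measure and realizes $\tilde P$ by normalizing the jumps of a Poisson process. The partition probabilities are then found by Palm calculus or size-biased sampling, and the moments of the Lévy measure are evaluated at the end (Perman, Pitman, and Yor 1992; James 2002; Pitman 2003, lemma 5 and corollary 6; James et al. 2009). The calculation in LMP is this last step. Recovering the rule from a posterior representation, as in James (2023), presupposes the same Poisson–Kingman theory.

The second route is analytic and is the closest to ours. It obtains moments by differentiating a Laplace transform with a general Lévy exponent (see James, Lijoi, and Prünster 2006; Camerlenghi, Lijoi, Orbanz, and Prünster 2019; see also Prünster 2002; Sangalli 2006). Higher derivatives are expanded by the formula of Faà di Bruno. The term belonging to a given pattern of ties must then be identified, typically by shrinking sets around the observed values.

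Our proof keeps the differentiation and the gamma integral for $T^{-n}$, both of which are standard, and drops the other steps. The family of functions in (1) is stable under differentiation, so only a first derivative is ever computed. That derivative is already an integral against the urn kernel $\alpha+m_x$. Hence the identity is exact on every partition, however coarse, and nothing has to be expanded or passed to the limit. Even the discreteness of $\tilde P$ is not used.

The individual ingredients have precedents. The function in (1) is the Laplace transform of an inverse-Gaussian variable plus an independent $\chi^2_m$ variable. For $m=0$, (1) is the known fact that length-biasing an inverse-Gaussian variable adds a $\chi^2_1$ variable (see Khattree 1989). Such sums are the inverse-Gaussian case of those in formula (40) of Pitman (2003), and chi-squared variables also drive one of the stick-breaking constructions of Cerquetti (2026). Weights of the form $n_j-1/2$ appear in the urn of Pitman (1995). What we contribute is the identification of (1) with the step (5), and the resulting direct proof.

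## 4. SOME CONSEQUENCES

Computing masses under $M_n$ gives formula (A.1) and proposition 4 of LMP. We use the convention $(-1)!!=1$.

**Proposition 3.** If $\alpha$ is diffuse, then the ties in $\mathbf X^{(n)}$ induce a given partition of $\{1,\dots,n\}$, with block sizes $n_1,\dots,n_k$, with probability $a^kc_{n,k}\prod_{j=1}^k(2n_j-3)!!$. The probability of exactly $k$ distinct values is

$$p(k|n)=\binom{2n-k-1}{n-1}\frac{e^a(-a^2)^{n-1}}{2^{2n-k-1}\,\Gamma(k)}\,S_{n,k},\qquad k=1,\dots,n.$$

LMP observed numerically that a sample with more ties makes a new value less likely. This can be proved by writing the weights without alternating sums.

**Proposition 4.** Let $Y_k$ have density proportional to $(1-y^{-2})^{n-1}y^{k-1}e^{-ay}$ on $(1,\infty)$. Then the weights in Proposition 2 satisfy

$$w_0^{(n)}=\frac a{2n}\,\mathrm E\big[Y_k-Y_k^{-1}\big],\qquad w_1^{(n)}=\frac1n\,\mathrm E\big[1-Y_k^{-2}\big].$$

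For fixed $n$ and $a$, both are strictly increasing in $k$.

Finally, (7) involves only finite vectors and does not presuppose that an N–IG process exists. It can therefore be used to construct the process from its urn, in the spirit of Blackwell and MacQueen (1973). This recovers the existence and moment results of LMP.

**Proposition 5.** For every finite nonnull $\alpha$, diffuse or not, an N–IG process $\tilde P$ with parameter $\alpha$ exists. For Borel sets $B$ and $C$, it satisfies $\mathrm E[\tilde P(B)]=P_0(B)$ and

$$\operatorname{cov}\big(\tilde P(B),\tilde P(C)\big)=\big[P_0(B\cap C)-P_0(B)P_0(C)\big]\,a^2e^a\,\Gamma(-2;a).$$

## 5. CONCLUDING REMARKS

For a diffuse parameter measure, the N–IG prediction rule follows from the definition of the process and the derivative (1). The economy comes from the special form of the transform (2), and we do not reprove the formula for arbitrary Lévy measures. A similar stability holds for $\exp\{-s[(1+u)^\sigma-1]/\sigma\}(1+u)^{-m}$ with $0<\sigma<1$, where differentiation raises $m$ by $1-\sigma$ or by $1$. This is the case of the generalized gamma priors of Lijoi, Mena, and Prünster (2007). The separate results of LMP on the distribution of the random mean $\int x\,\tilde P(\mathrm dx)$ are not treated here.

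## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Fix the partition. For $u_1,\dots,u_d>0$, put $y_i=\sqrt{1+2u_i}$. For $x\in\mathbb X^n$ with $n\ge0$, put

$$F_x=\prod_{i=1}^d e^{-\alpha(A_i)(y_i-1)}\,y_i^{-m_x(A_i)}.$$

By (2) and independence, $F_\varnothing=\mathrm E[e^{-\sum_iu_iV_i}]$.

Let $z\in A_i$. By (4), $F_{(x,z)}$ equals $F_x/y_i$ for $\alpha$-almost every such $z$, and equals $F_x/y_i^2$ for $m_x$-almost every such $z$. Hence (1) reads

$$-\frac{\partial F_x}{\partial u_i}=\Big(\frac{\alpha(A_i)}{y_i}+\frac{m_x(A_i)}{y_i^2}\Big)F_x=\int_{A_i}F_{(x,z)}\,(\alpha+m_x)(\mathrm dz).$$

Apply $-\partial/\partial u_{i_1},\dots,-\partial/\partial u_{i_n}$ in turn to $F_\varnothing$. By (5), the result is

$$\mathrm E\big[V_{i_1}\cdots V_{i_n}\,e^{-\sum_iu_iV_i}\big]=\int_RF_x\,M_n(\mathrm dx). \tag{A.1}$$

Differentiation under the expectation is allowed because $v^re^{-uv}$ is bounded for $v\ge0$ and $u\ge\varepsilon>0$. The integrals in $x$ are finite sums, because $F_x$ depends on $x$ only through the integers $m_x(A_i)\le2n$.

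Now take every $u_i$ equal to $u$. Since $m_x(\mathbb X)=2n-k(x)$, (A.1) becomes

$$\mathrm E\big[V_{i_1}\cdots V_{i_n}\,e^{-uT}\big]=\int_Re^{-a(y-1)}\,y^{k(x)-2n}\,M_n(\mathrm dx).$$

Multiply by $u^{n-1}/\Gamma(n)$ and integrate over $u>0$. Because $T>0$ almost surely, we have $\int_0^\infty u^{n-1}e^{-uT}\,\mathrm du=\Gamma(n)T^{-n}$, and Tonelli's theorem gives (7). The last assertion follows from (3), since boxes determine the law. ∎

### A.2 Proof of Proposition 2

Write $k=k(x)$. By Proposition 1, (4), and (5), for Borel sets $C\subset\mathbb X^n$ and $B\subset\mathbb X$,

$$\Pr(\mathbf X^{(n)}\in C,\,X_{n+1}\in B)=\int_C\big[c_{n+1,k+1}\,\alpha(B)+c_{n+1,k}\,m_x(B)\big]\,M_n(\mathrm dx).$$

Since $\mathbf X^{(n)}$ has law $c_{n,k}M_n(\mathrm dx)$, this is (8) with

$$w_0^{(n)}=\frac{a\,c_{n+1,k+1}}{c_{n,k}},\qquad w_1^{(n)}=\frac{2\,c_{n+1,k}}{c_{n,k}}. \tag{A.2}$$

It remains to evaluate the constants. Substitute $u=(y^2-1)/2$ in (6), expand $(y^2-1)^{n-1}$ binomially, and use $\int_1^\infty y^{s-1}e^{-ay}\,\mathrm dy=a^{-s}\Gamma(s;a)$. This gives

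$$c_{n,k}=\frac{e^a}{2^{n-1}\Gamma(n)}\int_1^\infty(y^2-1)^{n-1}y^{k+1-2n}e^{-ay}\,\mathrm dy=\frac{e^a(-a^2)^{n-1}}{2^{n-1}\Gamma(n)\,a^k}\,S_{n,k}. \tag{A.3}$$

Thus $w_0^{(n)}=-a^2S_{n+1,k+1}/(2nS_{n,k})$ and $w_1^{(n)}=-a^2S_{n+1,k}/(nS_{n,k})$, which are the stated expressions. ∎

### A.3 Proof of Proposition 3

Under (5), the first element of the $j$th block contributes a factor $a$. Its later elements contribute $1,3,\dots,2n_j-3$. The first claim now follows from Proposition 1.

Define $b_{n,k}$ by $M_n\{x:k(x)=k\}=a^kb_{n,k}$. Then $b_{1,1}=1$ and $b_{n,0}=b_{n,n+1}=0$. By (4) and (5),

$$b_{n+1,k}=b_{n,k-1}+(2n-k)\,b_{n,k},\qquad1\le k\le n+1.$$

This is a generalized Stirling recursion (see Gnedin and Pitman 2005). We verify by induction that

$$b_{n,k}=\frac{(2n-k-1)!}{2^{n-k}(k-1)!\,(n-k)!},\qquad 1\le k\le n.$$

Put $q=(2n-k)!/[2^{n+1-k}(k-1)!\,(n+1-k)!]$. The two terms on the right of the recursion are $(k-1)q$ and $2(n+1-k)q$, including the cases $k=1$ and $k=n+1$. Their sum $(2n+1-k)q$ is the required value of $b_{n+1,k}$. Finally, $p(k|n)=a^kb_{n,k}c_{n,k}$, and (A.3) gives the formula. ∎

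### A.4 Proof of Proposition 4

The integrand in (A.3) equals $(1-y^{-2})^{n-1}y^{k-1}e^{-ay}$, so both representations follow from (A.2). Replacing $k$ by $k+1$ multiplies this integrand by $y$. Hence, for $h(y)=y-y^{-1}$ or $h(y)=1-y^{-2}$,

$$\mathrm E[h(Y_{k+1})]-\mathrm E[h(Y_k)]=\frac{\operatorname{cov}(Y_k,h(Y_k))}{\mathrm E[Y_k]}.$$

The covariance is positive because $h$ is strictly increasing and $Y_k$ is nondegenerate. ∎

### A.5 Proof of Proposition 5

First let $\alpha$ be diffuse, and put $Q_n(\mathrm dx)=c_{n,k(x)}M_n(\mathrm dx)$. The left side of (7) is symmetric in the indices, and $\sum_iW_i=1$. Hence the $Q_n$ are symmetric and consistent probability measures. By Kolmogorov's extension theorem, they are the marginals of an exchangeable sequence.

De Finetti's theorem states that an infinite exchangeable sequence in a complete separable metric space is conditionally iid given some random probability measure $\tilde P$ (Hewitt and Savage 1955). By (7), the bounded vectors $(\tilde P(A_1),\dots,\tilde P(A_d))$ and $(W_1,\dots,W_d)$ have the same mixed moments, and therefore the same law. So $\tilde P$ is an N–IG process.

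From (A.3), $c_{1,1}=1/a$, which gives the mean. From (5),

$$\mathrm E[\tilde P(B)\tilde P(C)]=a^2c_{2,2}\,P_0(B)P_0(C)+a\,c_{2,1}\,P_0(B\cap C).$$

Taking $B=C=\mathbb X$ shows that $a^2c_{2,2}=1-a\,c_{2,1}$. Integration by parts in (A.3) yields

$$a\,c_{2,1}=e^a\int_1^\infty y^{-3}e^{-ay}\,\mathrm dy=a^2e^a\,\Gamma(-2;a),$$

and the covariance follows.

For general $\alpha$, the product of $\alpha$ and Lebesgue measure is diffuse on $\mathbb X\times[0,1]$. Apply the preceding argument to it and take the marginal of $\tilde P$ on $\mathbb X$. ∎
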